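\documentclass[a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\IP}{IP}
\DeclareMathOperator{\LP}{LP}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{On the Size of Linear and Semidefinite Formulations of Total Variation Trust-Region Subproblems in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
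\maketitle

\begin{abstract}
We study the binary trust-region subproblems of total variation regularized integer optimal control on an $N\times M$ grid with radius $\Delta\le NM/2$. Manns and Severitt proved that they are hard if minimum bisection is NP-hard on grid graphs with holes. We prove exponential hardness for linear and semidefinite formulations without any assumption. Let $w=\min\{N,M,\sqrt\Delta\}$. For every current control and every semidefinite relaxation of size $r$, there is a cost vector with entries in $\{-6,\dots,6\}$ for which the relaxation closes at most a fraction $r2^{-\Omega(w)}$ of the gap of the standard linear relaxation. The exponent is optimal up to a constant factor, because we also give an exact linear formulation of size $2^{O(w)}(NM)^{O(1)}$.
\end{abstract}

\section{Introduction}
The subject of this article is the integer program
\begin{gather}\label{eq:trip}
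\begin{aligned}
\min_d\quad & c^Td+\alpha\TV(x+d)\\
\text{s.t.}\quad & x+d\in\Xi^{N\times M},\quad \|d\|_1\le\Delta.
\end{aligned}\tag{TR-IP}
\end{gather}
Its data are a finite set $\Xi\subset\Z$, a control $x\in\Xi^{N\times M}$, costs $c\in\R^{N\times M}$, a weight $\alpha>0$, and a capacity $\Delta\in\mathbb N$. The term $\TV(y)$ is the sum of $|y_p-y_{p'}|$ over all pairs of adjacent cells of the $N\times M$ grid. The trust-region method for integer optimal control from \cite{LM,MSch} solves one such program in every iteration.

On one-dimensional grids, \eqref{eq:trip} is a shortest path problem \cite{SM}. Manns and Severitt \cite{MS} analyze the two-dimensional case. They reduce minimum bisection on grid graphs with holes to \eqref{eq:trip} with $\Xi=\{0,1\}$. This excludes polynomial algorithms if $\mathrm P\ne\mathrm{NP}$ and a conjecture of Papadimitriou and Sideri \cite{PS} holds. Recent work still relies on this conditional statement \cite{BMMS}. Manns and Severitt also show that a vertex solution of the linear relaxation has at most one fractional component, and they derive cutting planes from this fact. Yang \cite{Yang} describes the basic solutions by rooted forests. Since the relaxation is so close to being integral, one may hope that a moderate number of additional variables and constraints makes it exact.

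Such questions can be answered without complexity assumptions in the framework of extended formulations \cite{Yan}. Superpolynomial lower bounds are known for linear formulations of cuts and matchings in complete graphs \cite{FMPTW,Rot}, and for semidefinite ones \cite{LRS,OAI}. For grids, Aboulker et al.\ \cite{AFHMS} prove an exponential bound for linear formulations of the correlation polytope. That polytope models edge costs of both signs, so the bound does not apply to \eqref{eq:trip}. Here all edges have the same positive cost, and without the capacity constraint the linear relaxation is exact. We know of no earlier superpolynomial bound for formulations of \eqref{eq:trip}.

\paragraph{Contribution}
We prove an unconditional and exponential counterpart of the hardness theorem of \cite{MS} for linear and semidefinite formulations. It holds for every binary control $x$, and it applies even to relaxations that improve the linear programming bound by an exponentially small amount. We match it by an exact linear formulation, and we deduce a lower bound on the number of integer variables in mixed-integer formulations. These results concern formulations that are chosen before $c$ is known. We do not decide whether \eqref{eq:trip} is NP-hard.

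The lower bound starts from Tseitin's parity equations, which G\"o\"os, Jain, and Watson \cite{GJW} used for linear formulations. We average a semidefinite factorization without creating additional slack and then apply a functional of Grigoriev \cite{Gri}. This plan is that of OpenAI's bound for perfect matchings \cite{OAI}, as described in \cite[Remark 4.5]{BI}. We claim no novelty for the plan or for the square root technique in Lemma \ref{lem:smooth}. Our main work is to realize the parity equations in a planar grid with uniform edge costs. The realization requires random choices that are shared between parts of the instance, and we handle these by dividing the averaging between the two factors.

\paragraph{Structure of the remainder}
Section \ref{sec:results} defines relaxations and states the results. Section \ref{sec:grid} constructs the hard instances, and Section \ref{sec:lower} proves the lower bound. The exact formulation follows in Section \ref{sec:upper}, and we conclude in Section \ref{sec:conclusion}. The appendix contains proofs of two known lemmas.

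\paragraph{Notation}
For matrices, $\|\cdot\|$ is the Frobenius norm. The indicator of a statement is $\mathbf 1_{\text{statement}}$, and $\mathbf e_a$ is a unit vector. In a loopless multigraph $(V,I)$, the cut $\delta(R)$ consists of the edges with exactly one end in $R$. For $\zeta\in\Z^I$ we define $\partial\zeta\in\F_2^V$ by $(\partial\zeta)_a=\sum_{i\ni a}\zeta_i \bmod 2$.

\section{Relaxations of the discretized subproblem}\label{sec:results}
From now on $\Xi=\{0,1\}$ and, after scaling, $\alpha=1$. We fix $N,M,x,\Delta$ and set
\[
w\coloneqq\min\{N,M,\sqrt\Delta\},\qquad
P_I\coloneqq\conv\{(d,\TV(x+d)) : d\text{ is feasible for \eqref{eq:trip}}\}.
\]
Let $\IP(c)$ be the optimal value of \eqref{eq:trip}. Let $\LP(c)$ be the optimal value when $\Xi$ is replaced by $[0,1]$. This is the common value of the linear and the Lagrangian relaxation in \cite{MS}.

\begin{definition}
A \textbf{relaxation of size $r$} is a set $\cR=\{\pi(v): S(v)\succeq0\}\supseteq P_I$. Here $v$ ranges over a real space of any finite dimension, $\pi$ is affine, and $S$ is an affine map into the symmetric $r\times r$ matrices. Its \textbf{bound} is $\cR(c)\coloneqq\inf\{c^Td+\vartheta:(d,\vartheta)\in\cR\}$.
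\end{definition}

A linear formulation with $r$ inequalities and any number of equations and auxiliary variables corresponds to a diagonal $S$. The relaxation may depend arbitrarily on $N,M,x,\Delta$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\kappa,w_0>0$ with the following property. Let $x\in\{0,1\}^{N\times M}$, $\Delta\le NM/2$, and $w\ge w_0$. For every relaxation $\cR$ of size $r\ge1$ there is $c\in\{-6,\dots,6\}^{N\times M}$ such that
\[
\IP(c)=\LP(c)+1\qquad\text{and}\qquad \cR(c)\le\LP(c)+r\,2^{-\kappa w}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
The polytope $P_I$ has an exact linear formulation of size $e^{10w}(NM)^{O(1)}$.
\end{theorem}

In particular, for $N=M$ and the initial radius $\Delta=N^2/16$ of the experiments in \cite{MS}, the smallest exact linear and semidefinite formulations both have size $2^{\Theta(N)}$. Integer variables help only if there are many of them.

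\begin{corollary}
Under the assumptions of Theorem \ref{thm:lower}, every mixed-integer linear formulation of $P_I$ with $m\le2^{\kappa w/2}$ inequalities has $k=\Omega(w/\log(NM))$ integer variables.
\end{corollary}
\begin{proof}
By \cite[Theorem 4]{CWZ}, for each $\gamma\in(0,1]$ such a formulation yields a linear relaxation of size $m(1+k/\gamma)^{O(k)}$ whose error for any linear objective is at most $\gamma$ times the range of that objective on $P_I$. For the costs in Theorem \ref{thm:lower} the range is at most $8NM$. With $\gamma=1/(16NM)$ we obtain $m(1+16kNM)^{O(k)}\ge2^{\kappa w-1}$.
\end{proof}

\section{Parity constraints in the grid}\label{sec:grid}
In this section $H=(V,I)$ is a loopless $6$-regular multigraph. We call its vertices \emph{sites}. We put $q\coloneqq21$, $L\coloneqq120q$, and $\T\coloneqq(\Z/2L\Z)^I$. We will index controls and cost vectors by $\T$, so that a shift by $L\zeta$ is noticed only at the sites $a$ with $(\partial\zeta)_a=1$.

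\subsection{Balanced networks}
\begin{definition}
A \textbf{cube} is a set $Q_t=t+\{0,1\}^I$ with $t\in\Z^I$. A \textbf{network} is a graph in which each node is declared \textbf{odd} or \textbf{even} and carries a \textbf{label} $\ell:\Z^I\times\F_2^V\to\{0,1\}$. The \textbf{trace} of a node on a cube $Q$ is the restriction of $\ell(\cdot,0)$ to $Q$. The network is \textbf{balanced} if for every cube $Q$ one can choose a set of \textbf{used} edges such that
\begin{itemize}
\item the two ends of every used edge have the same trace, and
\item a node with non-constant trace meets an odd number of used edges if and only if it is odd.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:network}
There is a balanced network that is a minor of a $k\times k$ grid with $k=O(|V|)$ and has the following properties.
\begin{enumerate}
\item[(N1)] Every label satisfies $\ell(s+L\zeta,o)=\ell(s,o+\partial\zeta)$ for all $\zeta\in\Z^I$.
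\item[(N2)] Each node, and each pair of adjacent nodes, depends on at most one coordinate of $o$.
\item[(N3)] Changing one coordinate of $o$ changes the parity of the sum of the labels of the odd nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{clock} is a function $\theta:\Z^I\to\R$ that varies by at most $1/10$ on every cube. It \emph{ticks} on $Q$ if $\fl\theta$ is not constant on $Q$. Then all its values on $Q$ are within $1/10$ of an integer, and its \emph{pattern} $\tau(\theta)\coloneqq\fl\theta-\min_Q\fl\theta$ is a non-constant $0/1$ function on $Q$.

For clocks with $\theta-\theta'\in[1/4,3/4]$ everywhere, we define the $0/1$ functions
\[
[\theta,\theta']\coloneqq\fl\theta-\fl{\theta'},\qquad \langle\theta\rangle\coloneqq[\theta,\theta-\tfrac12].
\]
The two clocks cannot tick on the same cube, since their difference would be within $1/5$ of an integer. Thus the trace of $[\theta,\theta']$ is $\tau(\theta)$ if $\theta$ ticks, it is $1-\tau(\theta')$ if $\theta'$ ticks, and it is constant otherwise.

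A \emph{$\theta$-wire} is an edge that is used exactly when $\theta$ ticks and whose ends then both have trace $\tau(\theta)$. We build the network from gadgets joined by wires.

\emph{Relay.} Let $\theta,\theta'$ be clocks with $|\theta-\theta'|\le1/4$. The relay from $\theta$ to $\theta'$ has a first node with label $[\theta,\theta-\frac12]$ and a second node with label $[\theta',\theta-\frac12]$. Both are odd. They are joined by an edge that is used exactly when $\theta-\frac12$ ticks. For balance, the first node needs one further used edge exactly when $\theta$ ticks, and the second exactly when $\theta'$ ticks.

\emph{Adder.} Suppose that $\theta_1$, $\theta_2$, and $\theta\coloneqq\theta_1+\theta_2$ vary by at most $1/20$ on every cube. The adder receives a $\theta_1$-wire and a $\theta_2$-wire and emits a $\theta$-wire. Put
\[
\theta_2'\coloneqq\theta_2+\tfrac1{20}\langle\theta_1\rangle,\qquad F\coloneqq\fl{\theta_1}+\fl{\theta_2'}.
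\]
Then $\theta_2'$ is a clock, $F$ varies by at most $2$ on a cube, and $|F-\theta|\le2$. Take even nodes $b_1,b_2,b_3$ with labels $\langle\theta_1\rangle,\langle\theta_2'\rangle,\langle\theta\rangle$. The $\theta_1$-wire ends at $b_1$, and the $\theta$-wire starts at $b_3$. The $\theta_2$-wire ends at the first node of a relay from $\theta_2$ to $\theta_2'$, whose second node is joined to $b_2$ by a $\theta_2'$-wire. For $h=0,\dots,q-1$ we add a relay from $(F-h)/q$ to $(\theta-h)/q$, which is admissible because $2/q<1/10$. Its first node is adjacent to $b_1$ and $b_2$. Its second node is joined to $b_3$ by a $(\theta-h)/q$-wire.

Fix a cube. If $\theta$ ticks, then exactly one clock $(\theta-h)/q$ ticks, and it has pattern $\tau(\theta)$. Otherwise none of them ticks. This settles $b_3$ and the second nodes. We claim that the ticking clocks $(F-h)/q$ have the same patterns, with multiplicity, as the ticking clocks among $\theta_1,\theta_2'$. This is clear unless both of the latter tick, say with patterns $\tau$ and $\tau'$. If $\tau(s)=1$ and $\tau(s')=0$, then
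\[
\theta_2'(s)=\theta_2(s)+\tfrac1{20}\ge\theta_2(s')=\theta_2'(s'),
\]
so $\tau'(s)\ge\tau'(s')$. Hence $\tau\le\tau'$ or $\tau'\le\tau$. On the cube we have $F=F_0+\tau+\tau'$ for an integer $F_0$. The clocks $(F-h)/q$ that tick are those with $h\equiv F_0+1$ and $h\equiv F_0+2$ modulo $q$. Their patterns are $\max\{\tau,\tau'\}$ and $\min\{\tau,\tau'\}$, which proves the claim. We match equal patterns and use the corresponding edges from $b_1,b_2$ to the first nodes. Then all nodes of the adder are balanced.

\emph{Terminal.} The terminal of a site $a$ receives a $\theta$-wire. Put $\bar\theta\coloneqq(\theta+o_a)/2$. The terminal is a triangle. The wire ends at an even node with label $\langle\theta\rangle$, and the other two nodes are odd with labels
\[
[\bar\theta,\bar\theta-\tfrac34]\qquad\text{and}\qquad[\bar\theta-\tfrac12,\bar\theta-\tfrac34].
\]
These labels depend only on $\theta+o_a$ modulo $2$, and their sum is congruent to $\fl\theta+o_a+1$ modulo $2$. The edge between the odd nodes is used when $\bar\theta-\frac34$ ticks. If $\theta$ ticks, exactly one of $\bar\theta$ and $\bar\theta-\frac12$ ticks, with pattern $\tau(\theta)$, and we use the edge from its node to the even node. If $\theta$ does not tick, neither of them does. So the terminal is balanced.

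\emph{Assembly.} Each $i\in I$ becomes a wire with clock $\theta_i(s)=s_i/120$. At each site, five adders successively sum the six incident clocks, and the last one feeds the terminal. All partial sums vary by at most $1/20$ on a cube, so the network is balanced. Only the odd nodes of the terminals depend on $o$, which gives (N2) and (N3). Under $s\mapsto s+L\zeta$, the partial sums and the functions $\theta_2'$ and $F$ change by multiples of $q$. Hence the clock of each wire changes by an integer, and the clocks of a relay all change by the same integer. The clock entering the terminal of $a$ changes by $q\sum_{i\ni a}\zeta_i$. Since $q$ is odd, (N1) follows.

\emph{Crossings.} The edges that are not wires form a planar graph: its nontrivial components are single edges, triangles, and copies of $K_{2,q}$ with pendant edges. We can therefore draw the gadgets of one site in a box so that each crossing involves a wire and the triangle is not crossed. We use the same drawing for all sites and place the boxes in a row. Each wire $i\in I$ is routed below the boxes along two private columns and one private row. The drawing occupies $O(|V|)$ rows and columns.

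Suppose that a $\theta$-wire $fg$ crosses an edge $uv$, and let $\psi$ be the label of $u$. We replace the crossing as in Figure \ref{fig:cross}. The nodes $p,p'$ are odd with label $\langle\theta\rangle$. The nodes $u',v'$ are even with label $\psi$. The nodes $m_1,m_2$ are even. The label of $m_1$ is $\langle\theta\rangle$ where $\dist(\theta,\Z)\le1/10$ and $\psi$ elsewhere. The label of $m_2$ is $\langle\theta\rangle$ where $\dist(\theta,\Z+\frac12)\le1/10$ and $\psi$ elsewhere.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,inner sep=0pt,minimum size=6.5mm}]
\node (f) at (-3,0) {$f$}; \node (m1) at (-1.5,0) {$m_1$};
\node[fill=gray!30] (p) at (0,0) {$p$}; \node (m2) at (1.5,0) {$m_2$};
\node[fill=gray!30] (pp) at (3,0) {$p'$}; \node (g) at (4.5,0) {$g$};
\node (up) at (0,1) {$u'$}; \node (u) at (0,2) {$u$};
\node (vp) at (0,-1) {$v'$}; \node (v) at (0,-2) {$v$};
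\draw (f)--(m1)--(p)--(m2)--(pp)--(g);
\draw (u)--(up)--(m1)--(vp)--(v); \draw (up)--(m2)--(vp);
\end{tikzpicture}
\caption{Replacement of a crossing. The new odd nodes are shaded.}\label{fig:cross}
\end{figure}

If $\theta$ ticks, we use $fm_1$, $m_1p$, and $p'g$. If $\theta-\frac12$ ticks, we use $pm_2$ and $m_2p'$. No cube meets both of the regions defined by the distance conditions. Thus some $m_h$ has the trace of $u$ and is not needed for the wire. If $uv$ was used, we use the path $u,u',m_h,v',v$ instead. The network stays balanced. The edges $fm_1$ and $p'g$ are $\theta$-wires, and $uu'$ and $v'v$ are wires if $uv$ was one. So we can remove all crossings in turn. The new labels do not depend on $o$ and are invariant under shifts by $L\zeta$, so (N1)--(N3) persist.

Each box and each crossing outside the boxes has become a plane graph of bounded size. After refining the rows and columns by a constant factor, the network is a minor of the grid.
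\end{proof}

\subsection{Controls and cost vectors}
\begin{lemma}\label{lem:costs}
There is an absolute constant $C$ with the following property. Let $\Delta\le NM/2$, $C|V|\le w$, and $a_0\in V$. Then there are feasible controls $y(s)=x+d(s)$ and costs $c(t)\in\{-6,\dots,6\}^{N\times M}$ for $s,t\in\T$ such that $\IP(c(t))=\LP(c(t))+1$ and
\[
\Phi(s,t)\coloneqq c(t)^Td(s)+\TV(y(s))-\LP(c(t))\in[0,w^2].
\]
Moreover, if $s\in t+\{0,1\}^I$, there are functions $g_a:\F_2^2\to\R$, depending on $s$ and $t$, such that
\begin{equation}\label{eq:local}
\Phi(s+L\zeta,t+L\zeta')=\sum_{a\in V}g_a\big((\partial\zeta)_a,(\partial\zeta')_a\big)\qquad\text{for all }\zeta,\zeta'\in\{0,1\}^I,
\end{equation}
and $g_a$ vanishes whenever its two arguments sum to $\mathbf 1_{a=a_0}$.
\end{lemma}

\begin{proof}
Take the network of Lemma \ref{lem:network} and choose $C$ so that $20k\le w$. We first give every cell $p$ a label $Y_p$.

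\emph{The network.} Fix a minor model in the $k\times k$ grid and enlarge it by the factor $5$ to a square $Z$ of $W\coloneqq25k^2$ cells in a corner of the $N\times M$ grid. Every point of a branch set becomes a $3\times3$ square of cells. Every grid edge that lies inside a branch set or represents a network edge becomes a path of two cells, which joins the midpoints of two facing sides. In the second case we call this path a \emph{connector}. The squares and paths of one branch set form the \emph{body} of its node. By omitting one corner cell if necessary, we make the size of a body odd exactly if its node is odd. Bodies remain connected.

The cells of a body get the label of its node. The cells of a connector get the product of the labels of its two ends. All other cells of $Z$ get the label $0$. Thus the labels of adjacent cells are comparable in the pointwise order.

Fix a cube and a maximal connected set of cells of $Z$ with the same non-constant trace. It is a union of bodies and connectors, and it contains either both ends of a used edge or neither. By the handshake lemma it contains an even number of odd bodies. Hence
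\begin{equation}\label{eq:even}
\text{every such set has an even number of cells.}
\end{equation}
Let $\nu(s,o)\coloneqq\sum_{p\in Z}|Y_p(s,o)-x_p|\in[0,W]$. By \eqref{eq:even}, the parity of $\nu(s,0)$ is constant on each cube and therefore on $\Z^I$. By (N3), $\nu(s,\mathbf e_{a_0})$ always has the other parity. Let $W'\in\{W,W+1\}$ have the parity of $\nu(s,\mathbf e_{a_0})$.

\emph{The capacity.} Extend $Z$ to a square $Z'$ of side $20k$. In $Z'\setminus Z$ place $W$ rectangles of size $2\times3$ that are adjacent neither to each other nor to bodies or connectors. Each rectangle contains a connected set of two or four cells on which $\sum_p(1-2x_p)=\pm2$. Indeed, either two adjacent cells have equal values of $x$, or $x$ alternates and we take the middle cell of a long side together with its three neighbours. We call these sets \emph{buffers}. The $i$th buffer is labelled by a new variable $\xi_i\in\{0,1\}$, and the remaining cells of $Z'\setminus Z$ are labelled $0$.

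The capacity consumed on $Z'\setminus Z$ is $\nu_0+2h$ for a constant $\nu_0$, where $h\in\{0,\dots,W\}$ counts the buffers in their more expensive state. We have $\nu_0+2W\le|Z'|\le\Delta\le NM/2$. So we can give $\Delta-\nu_0-W'$ cells outside $Z'$ the constant label $1-x_p$, and all others the label $x_p$. Then
\[
\|Y(s,o,\xi)-x\|_1=\Delta-W'+\nu(s,o)+2h.
\]
For $o=\mathbf e_{a_0}$ we choose $\xi$ so that this equals $\Delta$, and we call the resulting control $y(s)$. For $o=0$ the consumption never has the parity of $\Delta$, and suitable $\xi$ give the values $\Delta-1$ and $\Delta+1$.

\emph{The costs.} Fix $t$. The trace of a cell now means the restriction of its label to $s\in Q_t$, $o=0$, and arbitrary $\xi$. For $y\in[0,1]^{N\times M}$ let $\varphi_t(y)$ be the sum of the following non-negative convex terms:
\begin{itemize}
\item $|y_p-Y_p|$ for each cell with a constant trace $Y_p$;
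\item $|y_p-y_{p'}|$ for adjacent cells with equal traces;
\item $|y_p-y_{p'}|+y_p-y_{p'}$ for adjacent cells with different traces $Y_p\le Y_{p'}$.
\end{itemize}
All terms vanish at $Y(s,0,\xi)$ for $s\in Q_t$. The terms of the first kind and $\|y-x\|_1$ are affine on $[0,1]^{N\times M}$. Therefore
\begin{equation}\label{eq:objective}
\varphi_t(y)+\Delta-\|y-x\|_1=c(t)^T(y-x)+\TV(y)+\text{const}
\end{equation}
with integers $|c(t)_p|\le4+1+1$. By (N1), we may regard $y(s)$ and $c(t)$ as functions on $\T$.

The left side of \eqref{eq:objective} is non-negative on the feasible set of the linear relaxation. It vanishes at the midpoint of two controls $Y(t,0,\xi)$ with consumptions $\Delta-1$ and $\Delta+1$, and it equals $1$ at the first of them. A binary $y$ with $\varphi_t(y)=0$ agrees with all constant traces, and it is constant on each buffer and on each set in \eqref{eq:even}. Its consumption thus has the parity of $\Delta-1$. So the left side of \eqref{eq:objective} is a positive integer at every feasible binary control. This proves $\IP(c(t))=\LP(c(t))+1$ and $\Phi(s,t)=\varphi_t(y(s))$. Terms that involve a buffer or no cell of $Z$ vanish at $y(s)$, whence $\Phi\le9W\le w^2$.

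Finally, let $s\in Q_t$. By (N1), $\varphi_{t+L\zeta'}$ arises by the same rule from the labels on $Q_t$ with $o=\partial\zeta'$, and $y(s+L\zeta)=Y(s,\mathbf e_{a_0}+\partial\zeta,\xi)$ for some $\xi$. Consider a term that involves no buffer. By (N2), the labels of its cells depend on at most one coordinate $o_a$. If they depend on none, the term vanishes. Otherwise its value is a function of $(\partial\zeta)_a$ and $(\partial\zeta')_a$, and it vanishes if $(\mathbf e_{a_0}+\partial\zeta)_a=(\partial\zeta')_a$. Collecting the terms by sites gives \eqref{eq:local}.
\end{proof}

\section{Lower bound for semidefinite relaxations}\label{sec:lower}
There is a constant $\eta\in(0,1]$ such that for each even $n\ge4$ some cubic graph on $n$ vertices satisfies $|\delta(R)|\ge\eta|R|$ for all $|R|\le n/2$, see \cite{Bol}. We call these graphs \emph{expanders}. We need two known lemmas, which are proved in Appendix \ref{sec:appendix}. The first combines the factorization theorem \cite{FMPTW,GPT} with a rescaling in the spirit of \cite{BDP}. The second is due to Grigoriev \cite{Gri}.

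\begin{lemma}\label{lem:factor}
Let $\cR$ be a relaxation of size $r$. Consider finitely many points $p_s\in\cR$ and finitely many affine functions $f_t$ that are non-negative on $\cR$ and satisfy $f_t(p_s)\le\Lambda$. Then $f_t(p_s)=\Tr(A(s)B(t))$ for positive semidefinite matrices with $\|A(s)\|\le\Lambda$ and $\|B(t)\|\le r+1$.
\end{lemma}

\begin{lemma}\label{lem:grigoriev}
Let $G$ be an expander with $n\ge30/\eta$ vertices, edge set $E$, and a distinguished vertex $v_0$. Put $D\coloneqq\eta n/10$. There is a linear functional $\cL$ on the real functions on $\F_2^E$ such that
\begin{enumerate}
\item[(i)] $\cL(1)=1$, and $|\cL(f)|\le1$ if $f$ is the indicator of a subcube;
\item[(ii)] $\cL(f^2)\ge0$ if $f$ has Fourier degree at most $D$;
\item[(iii)] $\cL(g)=0$ if, for some vertex $v$, the function $g$ depends only on $(z_e)_{e\ni v}$ and vanishes whenever $\sum_{e\ni v}z_e=\mathbf 1_{v=v_0}$.
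\end{enumerate}
\end{lemma}

\subsection{Averaging operators}
We fix the absolute constants
\[
\lambda\coloneqq2^{160/\eta},\qquad\rho\coloneqq\cos\frac{\pi}{2L},\qquad\text{and an even integer }K\ge\frac{60\lambda^4}{\eta\ln(1/\rho)}.
\]
Let $G$ be as in Lemma \ref{lem:grigoriev}. For every incidence $v\in e$ of $G$ we create a set $V_{v,e}$ of $K$ sites. The \emph{vertex block} of $v$ is an expander on $\bigcup_{e\ni v}V_{v,e}$. The \emph{edge block} of $e=vv'$ is an expander on $V_{v,e}\cup V_{v',e}$. Let $H=(V,I)$ be the edge-disjoint union of all blocks. It is $6$-regular and has $3Kn$ sites. We write $I_b$ for the edge set of a block $b$ and fix a site $a_0$ in the block of $v_0$.

Select sites $j_{v,e}\in V_{v,e}$ uniformly and independently, and let $\mathbf j_{v,e}\in\F_2^V$ be their unit vectors. Number the edges at each vertex $v$ as $e_1,e_2,e_3$. For $z\in\F_2^E$, the \emph{state} $z_b$ of a block is $z_e$ for the block of $e$ and $(z_{e_1},z_{e_2})$ for the block of $v$. The state and the selected sites of a block determine the vector
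\begin{align*}
U_e&\coloneqq z_e(\mathbf j_{v,e}+\mathbf j_{v',e}),\\
U_v&\coloneqq z_{e_1}(\mathbf j_{v,e_1}+\mathbf j_{v,e_3})+z_{e_2}(\mathbf j_{v,e_2}+\mathbf j_{v,e_3})+\mathbf 1_{v=v_0}(\mathbf e_{a_0}+\mathbf j_{v,e_3}).
\end{align*}
These vectors satisfy
\begin{equation}\label{eq:sum}
\sum_eU_e+\sum_vU_v=\mathbf e_{a_0}+\sum_v\Big(\mathbf 1_{v=v_0}+\sum_{e\ni v}z_e\Big)\mathbf j_{v,e_3}.
\end{equation}
For a block $b$ in state $\sigma$ and a matrix-valued function $\Gamma$ on $\T$ we define
\[
T_b^\sigma\Gamma(s)\coloneqq\E\,\Gamma(s\pm u+L\zeta),
\]
with the sign $+$ for edge blocks and $-$ for vertex blocks. Here $u$ is uniform in $\{0,1\}^{I_b}$, and $\zeta$ is an independent uniform solution of $\partial\zeta=U_b$ in $\{0,1\}^{I_b}$. Solutions exist because the block is connected and $U_b$ has even weight. The operator depends on the selected sites of $b$; they are not averaged in its definition.

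\begin{lemma}\label{lem:operator}
Let $\Gamma$ be independent of the selected sites of $b$. With expectations over these sites and a uniform $s\in\T$,
\[
\E\|T_b^0\Gamma\|^2+10\lambda^4\sum_{\sigma\ne0}\E\|T_b^\sigma\Gamma-T_b^0\Gamma\|^2\le\E\|\Gamma\|^2.
\]
\end{lemma}
\begin{proof}
All operators are convolutions. By Parseval's identity it suffices to consider a character $\Gamma(s)=\exp(\mathrm i\pi h^Ts/L)$. The operator $T_b^\sigma$ multiplies it by $\mu\,\E(-1)^{h^T\zeta}$, where $\mu$ does not depend on the state or the selected sites and $|\mu|=\prod_{i\in I_b}|\cos(\pi h_i/(2L))|$. Let $O\coloneqq\{i\in I_b:h_i\text{ is odd}\}$. If $O$ is not a cut of the block, it is not orthogonal to the cycle space, and all multipliers vanish.

Otherwise $O=\delta(R)$ for a set $R$ containing at most half of the sites of the block. The multiplier is then $\mu(-1)^{\sum_{a\in R}(U_b)_a}$, and $|\mu|\le\rho^{|O|}\le\rho^{\eta|R|}$. Its sign can depend on the state only if $R$ contains a selected site, which has probability at most $|R|/K$. There are at most three non-zero states. By the choice of $K$, the left side is at most
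\[
\rho^{2\eta|R|}\big(1+120\lambda^4|R|/K\big)\le1.\qedhere
\]
\end{proof}

Let $\mathcal B$ be the family of all vertex blocks or the family of all edge blocks. For a tuple $\omega=(\omega_b)_{b\in\mathcal B}$ of states, let $|\omega|$ be the number of its non-zero entries. Let $f_\omega(z)$ be the indicator that $z_b=\omega_b$ for all $b$ with $\omega_b\ne0$.

\begin{lemma}\label{lem:smooth}
Let $\Gamma$ be a function on $\T$ with positive semidefinite values. There are matrices $X_\omega$, depending on $s$ and $j$, such that $X(z)\coloneqq\sum_\omega f_\omega(z)X_\omega$ satisfies
\[
X(z)X(z)^T=\Big(\prod_{b\in\mathcal B}T_b^{z_b}\Big)\Gamma(s)\quad\text{for all }z,
\qquad \E_{s,j}\|X_\omega X_\omega^T\|^2\le\lambda^{-4|\omega|}\E_s\|\Gamma\|^2 .
\]
\end{lemma}
\begin{proof}
We start with a matrix inequality. Let $S,S'\succeq0$, $P\coloneqq S+S'$, and $J\coloneqq S'-S$. Since $\Tr(PJPJ)\ge0$, we have
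\[
4\|S'^2-S^2\|^2=\|PJ+JP\|^2\ge2\|PJ\|^2 .
\]
For a unit eigenvector $v$ of $J$, the relations $P\pm J\succeq0$ give $|Pv|\ge v^TPv\ge|Jv|$. Summing over an eigenbasis, with the squared eigenvalues as weights, shows $\|J^2\|\le\|PJ\|$. With $2SJ=PJ-J^2$ we obtain
\begin{equation}\label{eq:roots}
\max\{\|SJ\|^2,\|J^2\|^2\}\le2\|S'^2-S^2\|^2.
\end{equation}

We now process the blocks of $\mathcal B$ one at a time, starting from $\Gamma$. Let $\Gamma'$ be the current function and $b$ the next block. Put $S_\sigma\coloneqq(T_b^\sigma\Gamma')^{1/2}$ and $J_\sigma\coloneqq S_\sigma-S_0$. Stack $S_0$ and the matrices $\lambda J_\sigma$, $\sigma\ne0$, vertically into a matrix $\mathbf S$. The next function is $\Gamma''\coloneqq\mathbf S\mathbf S^T$. By \eqref{eq:roots},
\begin{align*}
\|\Gamma''\|^2=\|\mathbf S^T\mathbf S\|^2
&=\|S_0^2\|^2+2\lambda^2\sum_{\sigma\ne0}\|S_0J_\sigma\|^2+\lambda^4\Big\|\sum_{\sigma\ne0}J_\sigma^2\Big\|^2\\
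&\le\|T_b^0\Gamma'\|^2+(4\lambda^2+6\lambda^4)\sum_{\sigma\ne0}\|T_b^\sigma\Gamma'-T_b^0\Gamma'\|^2 .
\end{align*}
Distinct blocks of $\mathcal B$ share no set $V_{v,e}$, so $\Gamma'$ does not depend on the selected sites of $b$. Lemma \ref{lem:operator} gives $\E\|\Gamma''\|^2\le\E\|\Gamma'\|^2$.

Define the row vectors $a_0'\coloneqq\mathbf e_0^T$ and $a_\sigma'\coloneqq\mathbf e_0^T+\lambda^{-1}\mathbf e_\sigma^T$ for $\sigma\neq0$. Then $(a_\sigma'\otimes\mathrm{Id})\mathbf S=S_\sigma$, and thus
\[
(a_\sigma'\otimes\mathrm{Id})\,\Gamma''\,(a_\sigma'\otimes\mathrm{Id})^T=T_b^\sigma\Gamma'.
\]
Multiplication by constant matrices commutes with the operators. By induction, the final function $\Gamma^*$ satisfies $\E\|\Gamma^*\|^2\le\E\|\Gamma\|^2$ and $C_z\Gamma^*C_z^T=(\prod_bT_b^{z_b})\Gamma$, where $C_z$ is the block row $(\lambda^{-|\omega|}f_\omega(z)\mathrm{Id})_\omega$. Let $X_\omega$ be $\lambda^{-|\omega|}$ times the block row of $(\Gamma^*)^{1/2}$ with index $\omega$. This gives the identity. The estimate holds because $\lambda^{2|\omega|}X_\omega X_\omega^T$ is a submatrix of $\Gamma^*$.
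\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $n$ be the largest even integer with $3CKn\le w$. For sufficiently large $w_0$ we have $n\ge30/\eta$ and $n\ge w/(6CK)$. Apply Lemma \ref{lem:costs} to $H$ and $a_0$, and put
\[
\varepsilon\coloneqq\min_{t\in\T}\big(\cR(c(t))-\LP(c(t))\big).
\]
We may assume $\varepsilon>0$. The affine functions $c(t)^Td+\vartheta-\LP(c(t))-\varepsilon$ are non-negative on $\cR$. By Lemma \ref{lem:factor},
\[
\Phi(s,t)-\varepsilon=\Tr(A(s)B(t)),\qquad\|A(s)\|\le w^2,\quad\|B(t)\|\le r+1 .
\]
Apply Lemma \ref{lem:smooth} to $A$ with the edge blocks and to $B$ with the vertex blocks. Call the results $X(z)$ and $X'(z)$. For fixed $s$ and $j$ we get
\begin{equation}\label{eq:sos}
\|X(z)^TX'(z)\|^2=\E\,\Phi(s+u+L\zeta,\;s-u'+L\zeta')-\varepsilon .
\end{equation}
Here $u,\zeta$ collect the random vectors of the edge blocks, and $u',\zeta'$ those of the vertex blocks. In particular, $\partial\zeta=\sum_eU_e$ and $\partial\zeta'=\sum_vU_v$.

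The vectors $u$ and $u'$ have disjoint supports, so \eqref{eq:local} applies to the pair $(s+u,s-u')$. By \eqref{eq:sum}, only the sites $j_{v,e_3}$ contribute. The contribution of $j_{v,e_3}$ depends on $z$ only through $(z_e)_{e\ni v}$, and it vanishes if $\sum_{e\ni v}z_e=\mathbf 1_{v=v_0}$. The distribution of $(u,u')$ does not depend on $z$. Hence $\cL$ maps the right side of \eqref{eq:sos} to $-\varepsilon$.

On the left side, write $X(z)^TX'(z)=\sum_\iota f_\iota(z)\Psi_\iota$, where $\iota=(\omega,\omega')$, $f_\iota=f_\omega f_{\omega'}$, and $\Psi_\iota=X_\omega^TX'_{\omega'}$. Put $|\iota|\coloneqq|\omega|+|\omega'|$. There are $2^{3n/2}4^n=2^{7n/2}$ indices $\iota$. Lemma \ref{lem:smooth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:decay}
\E_{s,j}\|\Psi_\iota\|^2\le\E_{s,j}\big(\|X_\omega X_\omega^T\|\,\|X'_{\omega'}(X'_{\omega'})^T\|\big)\le\lambda^{-2|\iota|}w^2(r+1).
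\end{equation}
Note that this step does not require the two factors to be independent. We have
\[
-\varepsilon=\sum_{\iota,\iota'}\cL(f_\iota f_{\iota'})\Tr(\Psi_\iota^T\Psi_{\iota'}).
\]
The function $f_\iota$ depends on at most $2|\iota|$ variables. By Lemma \ref{lem:grigoriev}(ii), the pairs with $|\iota|,|\iota'|\le D/2$ have a non-negative sum. Every product $f_\iota f_{\iota'}$ is zero or the indicator of a subcube, so $|\cL(f_\iota f_{\iota'})|\le1$. We take the expectation over $s$ and $j$ and bound the remaining pairs by \eqref{eq:decay}. This yields
\[
\varepsilon\le2^{7n}\lambda^{-D/2}w^2(r+1)=2^{-n}w^2(r+1).
\]
For $\kappa\coloneqq1/(12CK)$ and sufficiently large $w_0$, the right side is at most $r2^{-\kappa w}$. \qed

\section{An exact linear formulation}\label{sec:upper}
We turn a dynamic program over rectangles into a linear program, following Martin, Rardin, and Campbell \cite{MRC}.

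\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\Delta\le NM$. A cell is \emph{changed} if $d_p\ne0$. Consider $l\le\min\{N,M\}$ consecutive cells of a row or column. An assignment on this segment is \emph{light} if it changes at most $\Delta/l$ cells. Restrictions of light assignments to subsegments are light. A segment has at most $e^{2w}$ light assignments. This is clear for $l\le w$. Otherwise $w=\sqrt\Delta$, and with $a\coloneqq l/w>1$ their number is at most
\[
a^{\Delta/l}(1+1/a)^l=a^{w/a}(1+1/a)^{aw}\le e^{2w}.
\]

A \emph{subproblem} consists of a non-empty rectangle, light assignments on the at most four segments bordering it, and the number of cells to be changed inside it. An initial \emph{move} creates a subproblem for the whole grid with a number in $\{0,\dots,\Delta\}$. A move from a subproblem selects a row or column of the rectangle that is parallel to a shortest side, fixes a light assignment on it, and distributes the remaining number of changes among the at most two remaining rectangles. If no rectangle remains, this number must be zero. There are at most $e^{10w}(NM)^{O(1)}$ moves.

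Every complete tree of moves yields a feasible $d$. Conversely, every feasible $d$ arises in this way: a rectangle with shortest side $l$ has at least $l$ parallel lines of length $l$, and one of them contains at most $\Delta/l$ changed cells. A move determines $d$ on its line, the jumps inside the line, and the jumps between the line and the border of its rectangle. Every cell and every grid edge is covered exactly once. So $(d,\TV(x+d))$ is a linear function of the incidence vector of the tree.

Introduce a non-negative variable for each move. Require that the initial moves sum to $1$, and that for each subproblem the moves leaving it have the same sum as the moves creating it. Incidence vectors of trees satisfy these constraints. Given any solution, grow a random tree by choosing each move with probability proportional to its variable. By induction over decreasing area, its expected incidence vector is the given solution. The linear program therefore projects onto $P_I$.
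\end{proof}

\section{Conclusion}\label{sec:conclusion}
For $\Delta\le NM/2$ and $w\ge\max\{w_0,\log(NM)\}$, exact linear and semidefinite formulations of the binary subproblem need size $2^{\Theta(w)}$, whatever the current control is. Although vertex solutions of the standard relaxation have only one fractional component, no relaxation of size $2^{o(w)}$ improves its bound noticeably for all costs.

The constant $\kappa$ is very small, so the result is asymptotic. It does not limit cutting planes that are generated for a given cost vector from a large family, as in \cite{MS}. Our proof also leaves open whether a small relaxation can approximate the predicted reduction of the trust-region method within a constant factor.

\appendix
\section{Proofs of Lemmas \ref{lem:factor} and \ref{lem:grigoriev}}\label{sec:appendix}
\begin{proof}[Proof of Lemma \ref{lem:factor}]
Take a feasible matrix $S(v)$ of maximal rank. Its range contains the range of every feasible matrix, since otherwise an average would have larger rank. Restrict $v$ to the affine subspace on which this inclusion holds, and compress $S$ to that range. The system is now strictly feasible. Semidefinite duality gives $f_t(\pi(v))=\Tr(S(v)B_t)+\mu_t$ with $B_t\succeq0$ and $\mu_t\ge0$. For a feasible preimage $v_s$ of $p_s$, put $A(s)\coloneqq\operatorname{diag}(S(v_s),1)$ and $B(t)\coloneqq\operatorname{diag}(B_t,\mu_t)$.

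If all $B(t)$ vanish, zero matrices suffice. Otherwise compress all matrices to the sum of the ranges of the $B(t)$, and let $\bar B$ maximize the determinant over $\conv\{B(t)\}$. Replace $B(t)$ by $\bar B^{-1/2}B(t)\bar B^{-1/2}$ and $A(s)$ by $\bar B^{1/2}A(s)\bar B^{1/2}$. Then $\bar B=\mathrm{Id}$, and first-order optimality gives $\Tr B(t)\le\Tr\mathrm{Id}\le r+1$. Moreover, $\Tr A(s)=\Tr(A(s)\bar B)\le\Lambda$. The trace of a positive semidefinite matrix bounds its Frobenius norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grigoriev}]
For $S\subseteq E$ let $\chi_S(z)\coloneqq(-1)^{\sum_{e\in S}z_e}$. Set $\cL(\chi_S)\coloneqq(-1)^{\mathbf 1_{v_0\in R}}$ if $S=\delta(R)$ with $|R|<n/2$, and $\cL(\chi_S)\coloneqq0$ otherwise. The set $R$ is unique because $G$ is connected. The absolute values of the Fourier coefficients of a subcube indicator sum to $1$, which gives (i).

Call two sets of size at most $D$ equivalent if their symmetric difference is a cut. Fix a representative $S_0$ in each class. For a member $S$, write $S\triangle S_0=\delta(R_S)$ with $|R_S|\le2D/\eta=n/5$. For equivalent $S,S'$ we have $S\triangle S'=\delta(R_S\triangle R_{S'})$ and $|R_S\triangle R_{S'}|<n/2$. Hence
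\[
\cL(\chi_S\chi_{S'})=(-1)^{\mathbf 1_{v_0\in R_S}}(-1)^{\mathbf 1_{v_0\in R_{S'}}}.
\]
For inequivalent sets the value is $0$. So $\cL(f^2)$ is a sum of one square per class, which gives (ii).

Let $\chi\coloneqq(-1)^{\mathbf 1_{v=v_0}}\chi_{\delta(\{v\})}$ and $S\subseteq\delta(\{v\})$. If $S$ is a cut, its smaller side $R$ has at most $3/\eta\le n/10$ vertices, so $|R\triangle\{v\}|<n/2$ and $\cL(\chi\chi_S)=\cL(\chi_S)$. If $S$ is not a cut, both values are $0$. A function $g$ as in (iii) therefore satisfies $\cL(\chi g)=\cL(g)$. Since $\chi g=-g$, we obtain $\cL(g)=0$.
\end{proof}

\end{document}
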